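\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lbb}{\mathbb{L}}

\title{Deconvolution of distribution functions by a single cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the reconstruction of the distribution of a random variable $X$ from that of $Y=X+\varepsilon$, where the error $\varepsilon$ is independent of $X$ and bounded from below. Kaiser obtained exact formulae for this problem from one inversion theorem for sequences, which he proved by constructing Picard iterates, showing that they become stationary and identifying their limit through a uniqueness lemma. The present note proves the theorem in full generality without these steps. Once the definitions are written out, the asserted formula is a sum over decreasing chains of integers, in which all terms but one cancel in pairs. Short proofs of the extension to non-discrete targets and of the convergence of the associated Neumann sums follow. No auxiliary lemmas are needed.
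\end{abstract}

\section{Introduction}

Suppose that a random variable $X$ can only be observed through $Y=X+\varepsilon$, where $\varepsilon$ is an independent error with a known distribution. The three distribution functions (d.fs.) are linked by
\begin{align}\label{EqModel}
F_Y(\xi)=\int_{-\infty}^{\infty}F_X(\xi-z)\,F_\varepsilon(dz)\hspace{1cm}(\xi\in\R),
\end{align}
and \textit{deconvolution} is the task of solving this equation for $F_X$. An account of the statistical theory, which mostly rests on Fourier analysis, is given in \cite{Meister}. For one-sided distributions, elementary means often suffice. If $X$ takes the values $\xi_0<\xi_1<\dots$ and $\varepsilon\ge z_0$ has an atom at $z_0$, then
\begin{align}\label{EqAtoms}
\mathbb{P}(Y=z_0+\xi_\ell)=\sum_{z=0}^{\ell}\mathbb{P}(X=\xi_{\ell-z})\,\mathbb{P}(\varepsilon=z_0+\xi_\ell-\xi_{\ell-z})\hspace{1cm}(\ell\in\N_0)
\end{align}
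is a triangular system for the atoms of $X$. The main theorem of Kaiser's article \cite[Theorem 3.1]{Kaiser} solves every system of this shape by a finite sum of generalized convolution powers. His representations of $F_X$ and the resulting unbiased estimators are derived from it.

The proof in \cite{Kaiser} has four stages. A second kind equation is shown to have only one solution (Lemma 3.1 there), its Picard iterates are computed in closed form (Lemma 3.2), they are shown to become stationary, and the stationary value is recognized as a solution. The shortest other route that we know is the textbook one. One passes to a strictly triangular matrix $N$, identifies the entries of $N^j$ with the convolution powers, determines which of them vanish, and applies the terminating series $(I-N)^{-1}=\sum_j N^j$; see \cite[\S9.2]{Cloitre} for a recent account of this series in the context of discrete Volterra equations.

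Triangular inverses are also known to be sums over chains. For M\"obius functions this is due to Hall \cite{Hall}; see \cite{Rota} and \cite[\S\S3.6--3.8]{Stanley}. Weighted versions, which are the results closest to our argument, are proved by induction in \cite{BapatGhorbani} and \cite[Appendix]{BaakeShamsara}, and related formulae for linear recurrences appear in \cite{Mallik}. Checking a chain formula by multiplying out and pairing terms is a standard device as well (compare the treatment of Hall's formula in \cite{Lurie}). We borrow these ideas, but use none of the cited results.

Our observation is that Kaiser's inverse sequence is a sum over chains by its very definition, so that his formula can be verified directly in one line. Nothing has to be solved, iterated or shown to be unique, and no matrix is introduced or inverted. The cancellation involved is that of the geometric sum, seen term by term. Accordingly, the saving is substantial in comparison with \cite{Kaiser} and modest in comparison with the matrix argument, which is already short. After fixing notation in \S\ref{SecNot}, we prove the main theorem and its extension to functions in \S\ref{SecMain}. In \S\ref{SecNeumann} we obtain the convergence of the Neumann sums from a counting bound, which replaces all four lemmas from the appendices of \cite{Kaiser}. Our theorems and corollaries carry the same numbers as their counterparts in that article.

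\section{Notation and preliminaries}\label{SecNot}

We write $\N=\{1,2,\dots\}$ and $\N_0=\N\cup\{0\}$. An empty sum is $0$ and an empty product is $1$. By a \textit{sequence} we mean a map $a:\Z\to\C$ that vanishes on the negative integers. Sequences form a commutative ring under the convolution $(a\ast b)(\ell):=\sum_z a(\ell-z)b(z)$, whose unit $\delta$ is the indicator of $\{0\}$. The powers in this ring are $a^{\ast0}=\delta$ and
\begin{align}\label{EqPower}
a^{\ast n}(z)=\sum_{\substack{z_1,\dots,z_n\in\N_0\\ z_1+\dots+z_n=z}}a(z_1)\cdots a(z_n)\hspace{1cm}((n,z)\in\N\times\Z).
\end{align}
Furthermore, $\delta_{\{x\}}$ is the Dirac measure at $x\in\R$, and $\mu_\varepsilon$ is the distribution of $\varepsilon$. For a finite complex measure $\mu$ on $\R$, we denote by $|\mu|$ its total variation and by $\mu^{\ast j}$ its convolution powers, with $\mu^{\ast0}=\delta_{\{0\}}$.

\section{Deconvolution with a one-sided discrete noise}\label{SecMain}

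We first treat targets that are sequences, with a noise that may vary with the position, as it does in \eqref{EqAtoms}. Afterwards we turn to functions on the real line.

\subsection{A discrete target}

The setting of the main theorem is as follows.

\begin{assumption}\label{Ass}
Let $q$ be a sequence, let $p:\Z^2\to\C$ satisfy $p(\ell,z)=0$ whenever $z<0$, and put
\begin{align}\label{EqR}
r(\ell):=\sum_{z=0}^{\ell}q(\ell-z)p(\ell,z)\hspace{1cm}(\ell\in\Z).
\end{align}
\end{assumption}

Let $\Lbb$ be the set of all $\ell\in\N_0$ such that $p(k,0)\neq0$ for $0\le k\le\ell$. It is a finite or infinite initial segment of $\N_0$. We define
\begin{align*}
q|_\Lbb(\ell):=q(\ell),\qquad
\ddot r(\ell):=\frac{r(\ell)}{p(\ell,0)},\qquad
\ddot p_+(\ell,z):=-\frac{p(\ell,z)}{p(\ell,0)}\hspace{1cm}((\ell,z)\in\Lbb\times\N),
\end{align*}
and give each of these functions the value zero at all other integer arguments. In this notation, \eqref{EqR} yields
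\begin{align}\label{EqNormal}
\ddot r(k)=q|_\Lbb(k)-\sum_{b<k}\ddot p_+(k,k-b)\,q|_\Lbb(b)\hspace{1cm}(k\in\Z).
\end{align}
Indeed, for $k\in\Lbb$ we have divided by $p(k,0)$, and for $k\notin\Lbb$ every term is zero. As in \cite{Kaiser}, for $(\ell,z)\in\Z^2$, the convolution powers and the inverse sequence are given by $\ddot p_+^{\ast0}(\ell,z):=\delta(z)$ and
\begin{align}
\ddot p_+^{\ast j}(\ell,z)&:=\sum_{y\ge1}\ddot p_+(\ell,y)\,\ddot p_+^{\ast(j-1)}(\ell-y,z-y)\hspace{1cm}(j\in\N),\label{EqDefPower}\\
\beta\{\ddot p_+\}(\ell,z)&:=\sum_{j=0}^{z}\ddot p_+^{\ast j}(\ell,z).\notag
\end{align}

\begin{theorem}[deconvolution of sequences]\label{TheoMain}
If Assumption \ref{Ass} holds, then
\begin{align}\label{EqMain}
q|_\Lbb(\ell)=\sum_{z\in\Z}\ddot r(\ell-z)\,\beta\{\ddot p_+\}(\ell,z)\hspace{1cm}(\ell\in\Z).
\end{align}
Hence the whole sequence $q$ is recovered if it vanishes outside $\Lbb$.
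\end{theorem}

\begin{proof}
A \textit{chain} from $\ell$ with $j\ge0$ steps is a tuple $c=(\ell_0,\dots,\ell_j)$ of integers with $\ell=\ell_0>\dots>\ell_j$. Its \textit{end} and its \textit{weight} are
\begin{align*}
e(c):=\ell_j,\qquad w(c):=\prod_{i=1}^{j}\ddot p_+(\ell_{i-1},\ell_{i-1}-\ell_i).
\end{align*}
Written out, \eqref{EqDefPower} says that $\ddot p_+^{\ast j}(\ell,z)$ is the total weight of the chains from $\ell$ with $j$ steps and end $\ell-z$, the index $y$ being the size of the first step. A chain from $\ell$ with end $\ell-z$ has at most $z$ steps, so $\beta\{\ddot p_+\}(\ell,z)$ is the total weight of all such chains.

Now let $c$ run through all chains from $\ell$. By \eqref{EqNormal}, the right hand side of \eqref{EqMain} equals
\begin{align*}
\sum_c w(c)\,\ddot r(e(c))=\sum_c w(c)\,q|_\Lbb(e(c))-\sum_c\sum_{b<e(c)}w(c,b)\,q|_\Lbb(b),
\end{align*}
where $(c,b)$ is the chain $c$ with $b$ appended. These sums are finite, as only chains with a non-negative end contribute. Every chain from $\ell$ other than $(\ell)$ is of the form $(c,b)$ in exactly one way. Thus everything cancels, except for the term of the chain $(\ell)$, which is $q|_\Lbb(\ell)$.
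\end{proof}

The main theorem is thereby established, and the remainder of this note concerns its consequences. For a sequence $u$ with $u(0)\ne0$, we set
\begin{align}\label{EqGamma}
\ddot u_+:=\delta-\frac{u}{u(0)},\qquad
\gamma(z):=\sum_{j=0}^{z}\ddot u_+^{\ast j}(z)\hspace{1cm}(z\in\Z).
\end{align}

\begin{corollary}[position-independent noise]\label{CorInverse}
Let $q$ and $u$ be sequences with $u(0)\neq0$, and let $r:=q\ast u$. Then $q=u(0)^{-1}\,r\ast\gamma$. In particular,
\begin{align}\label{EqInverse}
u\ast\gamma=u(0)\,\delta.
\end{align}
\end{corollary}

\begin{proof}
Take $p(\ell,z):=u(z)$, so that $\Lbb=\N_0$. Only $0\le z\le\ell$ matters in \eqref{EqMain}. For such $z$, a chain from $\ell$ with step sizes $z_1,\dots,z_j\in\N$ of sum $z$ has the weight $\ddot u_+(z_1)\cdots\ddot u_+(z_j)$. Since $\ddot u_+(0)=0$, we get $\beta\{\ddot p_+\}(\ell,z)=\gamma(z)$ from \eqref{EqPower}, which proves the first claim. The second is the case $q=\delta$.
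\end{proof}

\subsection{A target on the real line}

To pass from sequences to functions, we only need to rearrange a double series.

\begin{theorem}[deconvolution of functions]\label{TheoFunctions}
Let $u$ be a sequence with $u(0)\ne0$, and let $Q:\R\to\C$ satisfy at least one of the following conditions:
\begin{enumerate}
\item $Q$ vanishes on $(-\infty,\xi_0)$, for some $\xi_0\in\R$.
\item $Q$ is real-valued, bounded and non-decreasing, $\sum_y|u(y)|<\infty$, and $\sum_z|\gamma(z)Q(\xi-z)|<\infty$ for every $\xi\in\R$.
\end{enumerate}
Then, in terms of $R(\xi):=\sum_{y\ge0}u(y)Q(\xi-y)$,
\begin{align*}
Q(\xi)=\frac{1}{u(0)}\sum_{z=0}^{\infty}\gamma(z)R(\xi-z)\hspace{1cm}(\xi\in\R).
\end{align*}
\end{theorem}

Unlike in \cite{Kaiser}, boundedness is not required in the first case. In the second case, the estimate used there presupposes $Q\ge0$, so we include a short argument for functions that attain negative values.

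\begin{proof}[Proof of Theorem \ref{TheoFunctions}]
Collecting the terms with $y+z=n$, we obtain from \eqref{EqInverse} that
\begin{align*}
\sum_{z\ge0}\sum_{y\ge0}\gamma(z)u(y)Q(\xi-y-z)=\sum_{n\ge0}(u\ast\gamma)(n)\,Q(\xi-n)=u(0)Q(\xi),
\end{align*}
provided the double series converges absolutely. Under the first condition it is a finite sum. Assume the second. If $Q\ge0$, its terms are dominated by the summable family $|u(y)|\,|\gamma(z)|\,Q(\xi-z)$. If instead $Q(x)<0$ for some $x$, then $|Q(x-z)|\ge|Q(x)|>0$ for all $z\ge0$. The hypothesis at $x$ then forces $\sum_z|\gamma(z)|<\infty$, and the terms are dominated by the summable family $|u(y)|\,|\gamma(z)|\sup|Q|$.
\end{proof}

\section{Convergence of the Neumann sum}\label{SecNeumann}

For a finite complex measure $\eta$ and $m\in\N_0$, the Neumann partial sum and the deconvolution function of \cite{Kaiser} are
\begin{align*}
\Pi\{\eta\}(\cdot,m)&:=\sum_{j=0}^{m}(\delta_{\{0\}}-\eta\ast\mu_\varepsilon)^{\ast j},\\
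\mathfrak F\{\eta\}(\xi,m)&:=\int_\R F_Y(\xi-x)\,\bigl(\eta\ast\Pi\{\eta\}(\cdot,m)\bigr)(dx)\hspace{1cm}(\xi\in\R).
\end{align*}
The deconvolution density $\mathfrak f\{\eta\}$ arises if $F_Y$ is replaced by a density $f_Y$. For $\eta=\delta_{\{0\}}$, these approximations are the iterates of van Cittert \cite{vanCittert}.

Throughout this section, $\varepsilon$ takes its values in $z_0+t\N_0$, where $z_0\in\R$ and $t>0$, and has an atom at $z_0$. We put $u(z):=\mathbb P(\varepsilon=z_0+tz)$ and $\lambda:=1/u(0)\ge1$, and we define $\gamma$ by \eqref{EqGamma}.

\begin{theorem}[limit of the Neumann sum]\label{TheoNeumann}
Let $A\subseteq\R$ be a Borel set with $m_{t,A}:=\sup(\Z\cap t^{-1}A)<\infty$. Then $\sup_{m\in\N_0}|\Pi\{\delta_{\{-z_0\}}\}|(A,m)<\infty$ and, for every $m_0\in\N_0$ with $m_0\ge m_{t,A}$,
\begin{align*}
\lim_{m\to\infty}\Pi\{\delta_{\{-z_0\}}\}(A,m)
=\lambda\,\Pi\{\lambda\delta_{\{-z_0\}}\}(A,m_0)
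=\lambda\sum_{z=0}^{\infty}\gamma(z)\,\delta_{\{tz\}}(A).
\end{align*}
\end{theorem}

In \cite{Kaiser}, one Neumann sum is re-expanded in the powers occurring in the other, and the limits of the coefficients are evaluated by gamma integrals. We estimate the remainder of the geometric sum instead. The identity for this remainder is standard and is also recorded in \cite[Lemma 4.2]{Kaiser2}.

\begin{proof}[Proof of Theorem \ref{TheoNeumann}]
Let $\kappa\in\{1,\lambda\}$ and $v:=\delta-\kappa u$. The measure $\Pi\{\kappa\delta_{\{-z_0\}}\}(\cdot,m)$ is concentrated on $t\N_0$, and its mass at $tz$ is $s_{\kappa,m}(z):=\sum_{j=0}^m v^{\ast j}(z)$. Telescoping gives $\kappa u\ast s_{\kappa,m}=\delta-v^{\ast(m+1)}$. Upon convolving with $\lambda\gamma$, which is the inverse of $u$ by \eqref{EqInverse}, we find
\begin{align}\label{EqRemainder}
\kappa s_{\kappa,m}=\lambda\gamma-\lambda\gamma\ast v^{\ast(m+1)}.
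\end{align}
For $n>z\ge0$, the sum \eqref{EqPower} for $v^{\ast n}(z)$ has at most $n^z$ terms, since each arises from distributing $z$ units among $n$ places. In every term, at least $n-z$ factors equal $v(0)=1-\kappa/\lambda\in[0,1)$, and no factor exceeds $\lambda$ in modulus. Therefore
\begin{align*}
|v^{\ast n}(z)|\le(n\lambda)^z\,(1-\kappa/\lambda)^{n-z}\hspace{1cm}(n>z\ge0).
\end{align*}
This bound tends to zero as $n\to\infty$ if $\kappa=1$, and it is zero if $\kappa=\lambda$. At the point $z$, the convolution in \eqref{EqRemainder} only involves $v^{\ast(m+1)}(0),\dots,v^{\ast(m+1)}(z)$. Hence
\begin{align}\label{EqLimit}
\lim_{m\to\infty}s_{1,m}(z)=\lambda\gamma(z)=\lambda s_{\lambda,m_0}(z)\hspace{1cm}(0\le z\le m_0).
\end{align}
All $z\in\N_0$ with $tz\in A$ satisfy $z\le m_0$, and summing \eqref{EqLimit} over these finitely many $z$ gives the asserted identities. The total variation on $A$ is the sum of $|s_{1,m}(z)|$ over the same $z$. It converges as $m\to\infty$ and is thus bounded.
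\end{proof}

For a target that is bounded from below, the convergence carries over to d.fs. and densities. If $F_X(\xi_0)=0$ and $F_X$ is absolutely continuous, pointwise statements refer to any density $f_X:\R\to[0,\infty)$ that vanishes on $(-\infty,\xi_0)$, and to the density $f_Y(\xi):=\sum_y u(y)f_X(\xi-z_0-ty)$ of $Y$.

\begin{corollary}[one-sided target]\label{CorTarget}
Suppose that $F_X(\xi_0)=0$ for some $\xi_0\in\R$. Then, for all $\xi\in\R$ and $m_0\in\N_0$ with $m_0\ge\lfloor(\xi-\xi_0)/t\rfloor$,
\begin{align*}
\lim_{m\to\infty}\mathfrak F\{\delta_{\{-z_0\}}\}(\xi,m)=F_X(\xi)=\mathfrak F\{\lambda\delta_{\{-z_0\}}\}(\xi,m_0).
\end{align*}
If $F_X$ is absolutely continuous, the same holds with $\mathfrak f$ and $f_X$ in place of $\mathfrak F$ and $F_X$.
\end{corollary}

The expression on the right is a finite linear combination of values of $F_Y$. Inserting the empirical d.f. of a $Y$-sample therefore yields the unbiased estimator for $F_X(\xi)$ that was proposed in \cite{Kaiser}.

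\begin{proof}[Proof of Corollary \ref{CorTarget}]
Take $Q(x):=F_X(tx)$ in Theorem \ref{TheoFunctions}. By \eqref{EqModel}, then $R(x)=F_Y(z_0+tx)$, and both $Q$ and $R$ vanish for $x<\xi_0/t$. Consequently,
\begin{align*}
\mathfrak F\{\kappa\delta_{\{-z_0\}}\}(\xi,m)=\sum_{z=0}^{m_0}\kappa s_{\kappa,m}(z)\,R(\xi/t-z),\qquad
F_X(\xi)=\sum_{z=0}^{m_0}\lambda\gamma(z)\,R(\xi/t-z),
\end{align*}
the first by definition and the second by Theorem \ref{TheoFunctions}. The claim now follows from \eqref{EqLimit}. For densities, take $Q(x):=f_X(tx)$, in which case $R(x)=f_Y(z_0+tx)$.
\end{proof}

\section{Conclusion and future work}

The inversion theorem of \cite{Kaiser} comes down to the fact that a chain with at least one step has exactly one last step. Its extension to functions takes one rearrangement, and the convergence of the Neumann sums takes one counting bound. All of this relies on the finiteness of the set of chains between two points. For continuous errors that finiteness is lost, and our arguments say nothing about the convergence of $\mathfrak F\{\eta\}(\cdot,m)$. After a symmetrization of the error, this question is studied by Fourier methods in \cite{Kaiser2}. It would be interesting to know how many of the results obtained there admit elementary proofs.

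\end{document}
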